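# A Short Proof that Cardinality-Constrained Feasibility is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienstock proved that it is NP-complete to decide whether three linear inequalities have a solution in the unit cube with at most $K$ positive coordinates. We derive this from the ordinary subset sum problem by one chain of inequalities, using only two rows. We also give a short, complete proof of his sufficient conditions for a critical-set inequality to define a facet, for one covering row with positive coefficients and $K \geq 2$.

## 1 Introduction.

This note concerns systems **(P)** of the form

$$Ax \geq b \tag{1}$$

$$|supp(x)| \leq K \tag{2}$$

$$0 \leq x_j \leq 1, \qquad \text{all } j \tag{3}$$

where $A$ and $b$ are rational, the positive integer $K$ is part of the input, and $supp(x)$ is the set of indices $j$ with $x_j > 0$. Such systems describe portfolios that may hold only a limited number of assets.

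Bienstock's study [2] contains two theorems about them. The first, Theorem 1.1 of [2], says that deciding feasibility of (P) is NP-complete when $A$ has three rows. We regard it as the main theorem, and prove it in Section 2. The second, Theorem 3.2 of [2], describes facets in the one-row case. Its proof is omitted in [2], and we supply one in Section 3. Neither of our proofs uses a result of [2].

### 1.1 Earlier work

The hardness proof in [2] starts from the variant of the partition problem in which the two parts must also have equal cardinality (see [5]). Two rows express the equality of the sums. A third row, $\sum_j x_j \geq K$, makes every solution integral. The idea of playing such an inequality against (2) and (3) is Bienstock's, and we use it too.

De Farias and Nemhauser [4] showed that the continuous knapsack problem with constraint (2) is NP-hard. Its decision version is a system (P) with two rows, so the two-row statement is not new. Bienstock and Chen [3, Section 4] give two reductions for related problems. One uses $4n+1$ equations for $n$ items. The other uses two equations and a quadratic objective, and starts from subset sum with prescribed cardinality. Hardness of that variant takes a further reduction, written out for instance in [1, Lemma 3.2]. Adding dummy items to fix a cardinality is folklore, and our variables $y_j$ below are such items.

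### 1.2 What is simplified

The customary route to the theorem of [2] has three reductions: from subset sum to partition, from there to partition with equal cardinalities, and from there to (P). We use one. There is also no separate row or preliminary argument for integrality. The constraints, written in a suitable order, form a chain that begins and ends with the same number, and this gives integrality and the subset sum equation at once.

The proof in [2] is already brief, so the gain is modest. It lies in a more basic starting problem, fewer steps and a smaller system of rows. We have not seen the text of the hardness proof in [4], and cannot say how ours compares with it.

## 2 Hardness of feasibility.

The only external result we need is due to Karp [6]: the following problem is NP-complete.

> **Subset sum.** Given integers $a_1, \cdots, a_n$ and $t$, decide whether $a^T x = t$ for some $x \in \{0,1\}^n$.

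**Theorem 2.1** *Deciding whether (P) is feasible is NP-complete when $A$ has two rows, and likewise when it has three.*

*Proof.* Given an instance of subset sum, take variables $x, y \in [0,1]^n$, put $K = n$, and impose the two rows

$$a^T x \geq t, \qquad \sum_j (x_j + y_j) - a^T x \geq n - t. \tag{4}$$

The first row, the second row, the bounds and the support constraint give, in this order,

$$n \;\leq\; n + a^T x - t \;\leq\; \sum_j (x_j + y_j) \;\leq\; |supp(x,y)| \;\leq\; n. \tag{5}$$

So equality holds throughout at any feasible point. The first equality says that $a^T x = t$, and the third says that every positive variable equals 1. Thus $x$ solves the subset sum instance. Conversely, if $x$ solves that instance and $y_j = 1 - x_j$, then every term of (5) equals $n$, so $(x,y)$ is feasible. For three rows, append the sum of the two rows in (4).

For membership in NP, take a feasible point of (P) and fix its zero coordinates at zero. Then (1) and (3) define a nonempty polytope. Any vertex of it is feasible for (P), and has polynomial size by Cramer's rule. ∎

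The sum of the rows in (4) is $\sum_j (x_j + y_j) \geq K$. Our instances therefore belong to the restricted class considered in [2], where (1) implies that the variables add up to at least $K$.

Two rows cannot be reduced to one unless P = NP. Indeed, the maximum of a single row subject to (2) and (3) is the sum of its $K$ largest positive coefficients, or of all its positive coefficients if there are fewer than $K$.

## 3 Facets from critical sets.

We now turn to the one-row case. Let $a_j > 0$ for $1 \leq j \leq n$, and let

$$X = \{x \in [0,1]^n \,:\, a^T x \geq \beta, \ |supp(x)| \leq K\}. \tag{6}$$

Following [2], call a set $C$ of indices *critical* if each of its $K$-element subsets $J$ has $\sum_{j \in J} a_j < \beta$. A point of $X$ cannot have $K$ positive coordinates in $C$, for these would be its whole support and we would have $a^T x < \beta$. Hence every point of $X$ satisfies

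$$\sum_{j \in C} x_j \leq K - 1. \tag{7}$$

Suppose that $X$ is nonempty and that $C$ is critical with $|C| \geq K$. Then $C$ omits some index, since otherwise no $K$ coefficients would add up to $\beta$ or more. Number the indices so that $C = \{1, \cdots, c\}$ and $a_1 \geq \cdots \geq a_c$, and so that $m = c+1$ has the largest coefficient outside $C$.

**Theorem 3.1** *Let $K \geq 2$. Assume that*

1. *$C$ is an inclusion-maximal critical set, and $c \geq K$,*
2. *$a_m + \sum_{j=2}^{K} a_j \geq \beta$,*
3. *$a_m + \sum_{j=1}^{K-2} a_j + a_c \geq \beta$, and*
4. *$a_m + \sum_{j=1}^{K-1} a_j > \beta$.*

*Then $conv(X)$ has dimension $n$, and (7) defines one of its facets.*

The proof uses the standard method for knapsack facets (see [7]), as suggested in [2]. Every point that it needs is one move away from a single base point.

*Proof.* Let $F$ be the set of points of $X$ at which (7) is tight, and let $e_j$ denote the $j$th unit vector. Put $p = e_1 + \cdots + e_{K-1} + e_m$. By condition 4, $p \in F$, and for small $\epsilon > 0$ both $p - \epsilon e_m$ and $p - \epsilon e_1$ lie in $X$.

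Suppose that $\pi^T x$ is constant on $F$. Each point below lies in the unit cube, has $K$ positive coordinates and makes (7) tight. So it lies in $F$ as soon as it satisfies $a^T x \geq \beta$, and we may then compare it with $p$.

- The point $p - \epsilon e_m$ is in $F$. Thus $\pi_m = 0$.
- Let $j > m$. By maximality, some $K$-element subset of $C \cup \{j\}$ has coefficient sum at least $\beta$. It must contain $j$, so $a_1 + \cdots + a_{K-1} + a_j \geq \beta$. Hence $p - e_m + e_j \in F$, and $\pi_j = \pi_m = 0$.
- Let $i < K$. Condition 2 and $a_i \leq a_1$ give $p - e_i + e_K \in F$. Thus $\pi_i = \pi_K$.
- Let $K < j \leq c$. Condition 3 and $a_j \geq a_c$ give $p - e_{K-1} + e_j \in F$. Thus $\pi_j = \pi_{K-1}$.

So $\pi$ is constant on $C$ and zero elsewhere. It follows that the affine hull of $F$ is the hyperplane $\sum_{j \in C} x_j = K-1$. The point $p - \epsilon e_1$ of $X$ lies off this hyperplane, which proves both assertions. ∎

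Our statement differs in two ways from the one printed in [2], and neither loses a valid case. First, we have made explicit the assumption $K \geq 2$, which is implicit in the summation limit of condition 3. Without it the conclusion fails.

**Example 3.2** *Let $a = (1,1,3)^T$, $\beta = 2$, $K = 1$ and $C = \{1,2\}$. Conditions 1–4 hold, with empty sums read as zero. But $X = \{(0,0,s) : 2/3 \leq s \leq 1\}$, so (7) is tight on all of $X$ and defines no facet.*

Second, condition 4 in [2] allows the alternative $K > |C| + 1$. This contradicts condition 1, so we have dropped it. One might suspect a misprint for $n > |C| + 1$, but with that reading the theorem would be false.

**Example 3.3** *Let $a = (1,1,2,2)^T$, $\beta = 3$, $K = 2$ and $C = \{1,2\}$. Conditions 1–3 hold and $n > |C|+1$. The set $X$ contains the five affinely independent points $(1,0,1,0)$, $(0,1,1,0)$, $(1,0,0,1)$, $(0,0,1,1)$ and $(0,0,1,\frac12)$, so $conv(X)$ has dimension 4. Every point of $X$ with $x_1 + x_2 = 1$ also has $x_3 + x_4 = 1$, so the face defined by (7) has dimension at most 2.*
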